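# A Short Proof of the Asymptotic Optimality of Model Averaging for Varying-Coefficient Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Zou, Zhao and Yang (2022) showed that Mallows-type averaging of varying-coefficient single-index models asymptotically attains the smallest squared loss among all convex weights. This paper gives a short, self-contained proof. The usual uniform approximation of the loss by the risk is replaced by one application of the Cauchy-Schwarz inequality, against the error vector of the risk-minimizing average. The design is nonrandom and the error variance is known. The errors are independent or, more generally, martingale differences with constant conditional variance. The original conditions on the smoother norms, the error moments, the mean vector and the index estimates are kept. The rate condition is weakened by removing a factor equal to the number of candidate models.

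**Keywords** Asymptotic optimality, Mallows-type criterion, model averaging, separating hyperplane, varying-coefficient single-index model.

## 1 Introduction

The varying-coefficient single-index model (VCSIM)[1] lets regression coefficients depend on several covariates through one linear combination, so that only univariate smoothing is needed. It is rarely clear which covariates should enter the model. Liu, et al.[2] therefore average several fitted VCSIMs, with weights chosen by a criterion of Mallows type[3, 4]. Their main result, Theorem 3.1 of [2], gives conditions under which the loss of this average, divided by the smallest loss of any convex average, tends to one in probability.

The standard route to such theorems is that of Wan, et al.[5]. One shows that the ratio of loss to risk tends to one uniformly over the weight simplex. Since the loss is quadratic in the weights, this requires Whittle's inequality[6] and a union bound over all pairs of candidates. The proof in [2] quotes three uniform limits of this kind from Zhang[7]. It then follows [7] and Gao, et al.[8] in comparing two random loss functions, one with estimated and one with limiting index coefficients. Related results for other varying-coefficient models appear in [9, 10].

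Other approaches treat nonrandom smoothers. Zhang[11] and Peng, et al.[12] study least squares candidates under different conditions. Bellec[13] and Peng[14] derive oracle inequalities with additive remainders. Peng[15] obtains the minimax remainder for sub-Gaussian errors by chaining and Maurey sampling. These results do not cover the theorem of [2], which involves estimated smoothers and only finitely many moments.

This paper makes two contributions. First, it shows that no uniform approximation of the loss is needed. The criterion differs from the loss by an affine function of the weights, so the excess loss is controlled at the vertices of the simplex. It remains to bound the smallest loss from below. We do this by projecting every candidate's error onto a single direction, the error of the risk-minimizing average. Both bounds are linear in the weights and apply directly to the estimated smoothers. Second, because pairs of candidates never appear, the rate condition loses a factor equal to the number of candidates.

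The individual tools are classical. Reduction to the vertices is standard in this literature; see [5, 13, 14]. The lower bound rests on the supporting hyperplane at the minimum-norm point of a convex set, familiar in optimization[16] and in least squares learning over convex classes[17]. Our one probabilistic lemma is a version of Whittle's inequality, and we prove it in full. What is new, to our knowledge, is the use of this hyperplane in place of the uniform approximation.

Section 2 describes the estimator, Section 3 states the conditions and the theorem, and Section 4 concludes. The complete proof is in the Appendix. As the estimator is that of [2], no new numerical study is given.

## 2 Model Setup and Model Averaging Frame

The observations follow

$$y_i=\mu_i+\varepsilon_i=x_i^{\mathrm T}g(z_i^{\mathrm T}\beta)+\varepsilon_i,\qquad i=1,2,\cdots,n, \tag{2.1}$$

with nonrandom covariates $x_i,z_i$, an unknown vector function $g$, and an unknown unit vector $\beta$ whose first entry is positive. In vector form, $y=\mu+\varepsilon$. Throughout, we assume that

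$$\mathbb E(\varepsilon_i\mid\varepsilon_1,\cdots,\varepsilon_{i-1})=0,\qquad \mathbb E(\varepsilon_i^2\mid\varepsilon_1,\cdots,\varepsilon_{i-1})=\sigma^2, \tag{2.2}$$

where $\sigma^2>0$ is fixed and known. Independent errors with mean zero and variance $\sigma^2$ satisfy (2.2). Reference [2] lists only the mean and variance of each error and leaves independence implicit. Remark 3.3 shows that some assumption on the joint law is necessary.

We write $\|\cdot\|$ for the Euclidean norm. For a matrix $M$, $\overline\tau(M)$ is its largest singular value and $\|M\|_F$ is its Frobenius norm.

### 2.1 Estimating Each Candidate Model

There are $s_n$ candidate VCSIMs, where $s_n$ may diverge. Candidate $s$ uses subvectors $x_{(s),i}$ and $z_{(s),i}$ of the covariates, and $X_{(s)}$ is the matrix with rows $x_{(s),i}^{\mathrm T}$. For a given index coefficient $\gamma$, local constant fitting yields the $n\times n$ smoother $P_{(s)}(\gamma)$ whose $i$th row is

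$$x_{(s),i}^{\mathrm T}\big(X_{(s)}^{\mathrm T}F_iX_{(s)}\big)^{-1}X_{(s)}^{\mathrm T}F_i,\qquad F_i=\operatorname{diag}\big\{K_h\big((z_{(s),j}-z_{(s),i})^{\mathrm T}\gamma\big)\big\}_{j=1}^n.$$

Here $K_h$ is a kernel with bandwidth $h$, and the inverses are assumed to exist. Given an estimator $\widehat\beta_{(s)}$, such as the average derivative estimator of [2], the fitted mean is $\widehat P_sy$ with $\widehat P_s=P_{(s)}(\widehat\beta_{(s)})$. The proof uses these matrices only through the conditions of Section 3.

### 2.2 Weight Choice Criterion

Let $\mathcal W=\{w\in[0,1]^{s_n}:\sum_sw_s=1\}$ and $\mathcal P(w)=\sum_sw_s\widehat P_s$. The loss and the Mallows-type criterion are

$$L_n(w)=\|\mathcal P(w)y-\mu\|^2,\qquad C_n(w)=\|\mathcal P(w)y-y\|^2+2\sigma^2\operatorname{tr}\mathcal P(w). \tag{2.3}$$

The selected weight $\widehat w$ is any measurable minimizer of $C_n$ over $\mathcal W$.

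## 3 Asymptotic Optimality

All limits are taken as $n\to\infty$.

**Condition 1** For each $s$, there is a nonrandom $\beta^*_{(s)}$ such that $\widehat\beta_{(s)}\to\beta^*_{(s)}$ in probability, coordinate by coordinate.

This condition serves only to define

$$P_s^*=P_{(s)}(\beta_{(s)}^*),\qquad R_n^*(w)=\mathbb E\Big\|\sum_sw_sP_s^*y-\mu\Big\|^2,\qquad \xi_n^*=\inf_{w\in\mathcal W}R_n^*(w).$$

Let $w_s^0$ denote the $s$th vertex of $\mathcal W$.

**Condition 2** For some constant $\kappa_1$, $\ \limsup_n\max_s\overline\tau(P_s^*)\le\kappa_1$.

**Condition 3** We have $\xi_n^*>0$ and, for some constant $\kappa_2$ and some fixed real $G\ge1$,

$$\max_i\mathbb E|\varepsilon_i|^{4G}\le\kappa_2, \tag{3.1}$$

$$(\xi_n^*)^{-2G}\sum_{s=1}^{s_n}\{R_n^*(w_s^0)\}^G\to0, \tag{3.2}$$

$$\|\mu\|^2=O(n). \tag{3.3}$$

In [2], $G$ is an integer greater than one, and (3.2) is replaced by the stronger requirement

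$$s_n(\xi_n^*)^{-2G}\sum_{s=1}^{s_n}\{R_n^*(w_s^0)\}^G\to0. \tag{3.4}$$

**Condition 4** With $\rho_n=\max_s\overline\tau(\widehat P_s-P_s^*)$, we have $n\rho_n/\xi_n^*=o_p(1)$.

Conditions 1, 2 and 4 are those of [2], and Condition 3 is implied by its counterpart there. The following result therefore contains Theorem 3.1 of [2].

**Theorem 3.1** *Suppose that the errors satisfy* (2.2) *and that Conditions* 1–4 *hold. Then $\inf_{w\in\mathcal W}L_n(w)>0$ with probability tending to one, and*

$$\frac{L_n(\widehat w)}{\inf_{w\in\mathcal W}L_n(w)}\xrightarrow{\ \mathrm P\ }1. \tag{3.5}$$

**Remark 3.2** Removing the factor $s_n$ has two consequences.

(i) If (3.4) holds with $G\ge2$, the Cauchy-Schwarz inequality gives (3.2) with $G/2$ in place of $G$. Under the original rate condition, bounded moments of order $2G$ thus suffice, instead of $4G$.

(ii) The proof uses (3.3) only in a term multiplied by $\rho_n$, so (3.3) can be dropped when $\widehat P_s=P_s^*$ for all $s$. Consider least squares candidates with independent errors, bounded fourth moments and known variance. Taking $G=1$ shows that (3.5) holds whenever $\sum_sR_n^*(w_s^0)=o\{(\xi_n^*)^2\}$. Peng[14, Corollary 1] proves optimality in *risk* under this condition, and notes that the known condition for optimality in *loss* has an extra factor $s_n$. That factor is unnecessary.

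**Remark 3.3** Uncorrelated errors are not enough for (3.5), even when they are bounded. Take $n$ even, $\mu=0$, $x_i=1$, and two candidates with one index variable each, so that both index coefficients equal 1 and $\rho_n=0$. Let the first index variable take its values in tied pairs, and let the second take distinct values. With a compactly supported kernel and a small bandwidth, $P_1^*$ is the rank-$n/2$ projection that averages within pairs, and $P_2^*=I$.

Set $\varepsilon_i=\theta\zeta_i$. Here the $\zeta_i$ are independent random signs, and $\theta>0$ is independent of them, with $\theta^2$ equal to $1/2$ or $3/2$ with equal probability. Then $\sigma^2=1$, $\xi_n^*=n/2$, and Conditions 1–4 and (3.4) hold. With $U=\|P_1^*\varepsilon\|^2$, $V=\|\varepsilon-P_1^*\varepsilon\|^2$ and $t=w_2$,

$$L_n=U+t^2V,\qquad C_n=(1-t)^2V+(1+t)n.$$

By the law of large numbers, $U/n$ and $V/n$ both tend to $\theta^2/2$. On the event $\theta^2=3/2$, it follows that $\widehat w_2\to1/3$ and that the ratio in (3.5) tends to $10/9$.

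## 4 Conclusion

The optimality theorem for Mallows-type averaging of VCSIMs follows from two linear inequalities and one moment bound. The argument applies to any estimated linear smoothers that satisfy Conditions 2–4 relative to nonrandom matrices $P_s^*$, with errors as in (2.2). Two questions are not addressed here. One is when Conditions 2 and 4 follow from primitive assumptions on the kernel, the design and the index estimator. The other is how to handle an estimated error variance.

## References

[1] Xia Y and Li W K, On single-index coefficient regression models, *Journal of the American Statistical Association*, 1999, **94**(448): 1275–1285.

[2] Liu Y, Zou J, Zhao S, and Yang Q, Model averaging estimation for varying-coefficient single-index models, *Journal of Systems Science and Complexity*, 2022, **35**: 264–282.

[3] Mallows C L, Some comments on $C_p$, *Technometrics*, 1973, **15**(4): 661–675.

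[4] Hansen B E, Least squares model averaging, *Econometrica*, 2007, **75**(4): 1175–1189.

[5] Wan A T K, Zhang X, and Zou G, Least squares model averaging by Mallows criterion, *Journal of Econometrics*, 2010, **156**(2): 277–283.

[6] Whittle P, Bounds for the moments of linear and quadratic forms in independent variables, *Theory of Probability and Its Applications*, 1960, **5**(3): 302–305.

[7] Zhang X, Model averaging and its applications, PhD thesis, Academy of Mathematics and Systems Science, Chinese Academy of Sciences, 2010.

[8] Gao Y, Zhang X, Wang S, et al., Frequentist model averaging for threshold models, *Annals of the Institute of Statistical Mathematics*, 2019, **71**(2): 275–306.

[9] Zhu R, Wan A T K, Zhang X, et al., A Mallows-type model averaging estimator for the varying-coefficient partially linear model, *Journal of the American Statistical Association*, 2019, **114**(526): 882–892.

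[10] Zhuang Y, Lv J, and Li T, Spatially varying coefficient Mallows model averaging, arXiv:2603.13930, 2026.

[11] Zhang X, A new study on asymptotic optimality of least squares model averaging, *Econometric Theory*, 2021, **37**(2): 388–407.

[12] Peng J, Li Y, and Yang Y, On optimality of Mallows model averaging, arXiv:2309.13239, 2023.

[13] Bellec P C, Optimal bounds for aggregation of affine estimators, *The Annals of Statistics*, 2018, **46**(1): 30–59.

[14] Peng J, Mallows-type model averaging: Non-asymptotic analysis and all-subset combination, arXiv:2505.02637, version of September 2026.

[15] Peng J, Optimal rates for aggregation of affine estimators, arXiv:2609.07166, 2026.

[16] Wolfe P, Finding the nearest point in a polytope, *Mathematical Programming*, 1976, **11**: 128–149.

[17] Lee W S, Bartlett P L, and Williamson R C, The importance of convexity in learning with squared loss, *IEEE Transactions on Information Theory*, 1998, **44**(5): 1974–1980.

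[18] Rio E, Moment inequalities for sums of dependent random variables under projective conditions, *Journal of Theoretical Probability*, 2009, **22**: 146–163.

## Appendix

For a real random variable $Y$, let $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$. The symbol $\lesssim$ hides a constant that depends only on $G$, $\sigma^2$, $\kappa_1$ and $\kappa_2$.

### A Moment Inequality

For independent errors, the next lemma is due to Whittle[6]. Inequality (A.1) is also known, and Rio[18] proves it with the better constant $r-1$.

**Lemma A.1** *Under* (2.2) *and* (3.1), *every nonrandom $c\in\mathbb R^n$ and $M\in\mathbb R^{n\times n}$ satisfy*

$$\big\|c^{\mathrm T}\varepsilon+\varepsilon^{\mathrm T}M\varepsilon-\sigma^2\operatorname{tr}M\big\|_{2G}^2\lesssim\|c\|^2+\|M\|_F^2.$$

*Proof* Let $r\ge2$, and let $D_1,\cdots,D_n\in L^r$ be martingale differences with partial sums $S_i$, where $S_0=0$. Conditional Jensen's inequality gives $\|S_i\|_r\le\|S_n\|_r$ for all $i$. Hence $\|S_{i-1}+tD_i\|_r\le\|S_n\|_r$ for $0\le t\le1$, by convexity. In Taylor's formula for $|S_{i-1}+D_i|^r$, the linear term has mean zero. Hölder's inequality then gives

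$$\mathbb E|S_i|^r-\mathbb E|S_{i-1}|^r=r(r-1)\int_0^1(1-t)\,\mathbb E\big(|S_{i-1}+tD_i|^{r-2}D_i^2\big)\,dt\le\frac{r(r-1)}2\|S_n\|_r^{r-2}\|D_i\|_r^2.$$

Summing over $i$ and cancelling yields

$$\|S_n\|_r^2\le\frac{r(r-1)}2\sum_i\|D_i\|_r^2. \tag{A.1}$$

By (2.2), the variable in the lemma is the sum of the martingale differences

$$D_i=M_{ii}(\varepsilon_i^2-\sigma^2)+\varepsilon_i(c_i+T_i),\qquad T_i=\sum_{j<i}(M_{ij}+M_{ji})\varepsilon_j.$$

Use (3.1) and the Cauchy-Schwarz inequality, and then apply (A.1) to $T_i$ with $r=4G$. This gives

$$\|D_i\|_{2G}^2\lesssim M_{ii}^2+c_i^2+\|T_i\|_{4G}^2\lesssim M_{ii}^2+c_i^2+\sum_{j<i}(M_{ij}^2+M_{ji}^2).$$

Applying (A.1) with $r=2G$ completes the proof. ∎

### Proving Theorem 3.1

*Proof* Take $n$ so large that $\max_s\overline\tau(P_s^*)\le\kappa:=\kappa_1+1$. Write $\xi=\xi_n^*$ and

$$\widehat e_s=\widehat P_sy-\mu,\qquad e_s=P_s^*y-\mu=b_s+P_s^*\varepsilon,\qquad b_s=P_s^*\mu-\mu.$$

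Then $R_s:=R_n^*(w_s^0)=\|b_s\|^2+\sigma^2\|P_s^*\|_F^2$.

Fix a nonrandom minimizer $w^\circ$ of $R_n^*$ over $\mathcal W$, and put $u=\sum_sw_s^\circ e_s$. The function $t\mapsto\mathbb E\|u+t(e_s-u)\|^2$ is the risk along the segment from $w^\circ$ to $w_s^0$, so its derivative at $t=0$ is nonnegative. Thus

$$\mathbb E(u^{\mathrm T}e_s)\ge\mathbb E\|u\|^2=\xi\qquad\text{for every }s. \tag{A.2}$$

Define

$$\Delta=\sigma^2n\rho_n+\max_{1\le s\le s_n}\ \max_{v\in\{\varepsilon,u\}}\big|v^{\mathrm T}\widehat e_s-\mathbb E(v^{\mathrm T}e_s)\big|.$$

**First, we bound the excess loss from above.** Expanding the square in (2.3) gives

$$C_n(w)-L_n(w)-\|\varepsilon\|^2=2\sum_sw_s\big(\sigma^2\operatorname{tr}\widehat P_s-\varepsilon^{\mathrm T}\widehat e_s\big).$$

Since $\mathbb E(\varepsilon^{\mathrm T}e_s)=\sigma^2\operatorname{tr}P_s^*$ and $|\operatorname{tr}(\widehat P_s-P_s^*)|\le n\rho_n$, the right side is at most $2\Delta$ in absolute value. As $\widehat w$ minimizes $C_n$,

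$$L_n(\widehat w)-\inf_{w\in\mathcal W}L_n(w)\le4\Delta. \tag{A.3}$$

**Second, we bound the smallest loss from below.** By the Cauchy-Schwarz inequality and (A.2), every $w\in\mathcal W$ satisfies

$$\|u\|\sqrt{L_n(w)}\ \ge\ \sum_sw_s\,u^{\mathrm T}\widehat e_s\ \ge\ \xi-\Delta. \tag{A.4}$$

On the event $\{\Delta\le\xi/2\}$, the smallest loss is therefore positive, and (A.3) and (A.4) give

$$0\le\frac{L_n(\widehat w)}{\inf_{w\in\mathcal W}L_n(w)}-1\le16\cdot\frac{\|u\|^2}{\xi}\cdot\frac{\Delta}{\xi}.$$

The factor $\|u\|^2/\xi$ has mean one, so it is $O_p(1)$. It remains to prove that $\Delta=o_p(\xi)$.

**Third, we bound $\Delta$.** Each $v\in\{\varepsilon,u\}$ has the form $v=a+A\varepsilon$, with $(a,A)=(0,I)$ or $(a,A)=(\sum_sw_s^\circ b_s,\sum_sw_s^\circ P_s^*)$. In both cases $\overline\tau(A)\le\kappa$ and $\|a\|^2\le\xi\le R_s$ for every $s$. Hence $v^{\mathrm T}e_s-\mathbb E(v^{\mathrm T}e_s)$ is the variable of Lemma A.1 with

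$$c=A^{\mathrm T}b_s+P_s^{*\mathrm T}a,\qquad M=A^{\mathrm T}P_s^*,$$

and these satisfy $\|c\|^2\le4\kappa^2R_s$ and $\|M\|_F^2\le\kappa^2R_s/\sigma^2$. Bounding the maximum by the sum and using (3.2), we obtain

$$\mathbb E\max_{s,v}\big|v^{\mathrm T}e_s-\mathbb E(v^{\mathrm T}e_s)\big|^{2G}\lesssim\sum_sR_s^G=o(\xi^{2G}). \tag{A.5}$$

Replacing $e_s$ by $\widehat e_s$ changes $v^{\mathrm T}e_s$ by at most $\rho_n\|v\|\|y\|$. By (3.3) and Condition 2, the quantities $\mathbb E\|y\|^2$, $\mathbb E\|\varepsilon\|^2$ and $\mathbb E\|u\|^2\le R_1$ are all $O(n)$. So (A.5), Markov's inequality and Condition 4 give

$$\Delta\le o_p(\xi)+n\rho_n\,O_p(1)=o_p(\xi).$$

This proves the theorem. ∎
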